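# Limits of Order-Invariant Treatment Effect Estimation after One Interim Analysis in the Gaussian-Process-Based Partially Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian-process-based partially linear model of Horii and Chikahara estimates heterogeneous treatment effects without a propensity score, because the assignment rule drops out of the likelihood. The rule also drops out when treatments are assigned sequentially, and the posterior then ignores the order in which patients arrived. We determine what this costs. We assume uniform features on $[0,1]^d$, Gaussian noise, a baseline function in a Matérn or RBF kernel ball, and an unknown assignment rule that stays within $\delta\le1/4$ of a fair coin and may depend on the baseline.

We construct two mixtures of trials, each with one interim analysis, whose unordered records are asymptotically indistinguishable. Their effects differ by $\delta$ times the rate of learning the baseline. This bounds every posterior and every other order-invariant method, and a suitably scaled Gaussian process posterior matches the bound. One extra bit per patient, early or late, restores the oracle rate. For a constant effect and a baseline of Sobolev order $\beta>d/2$, the minimax rate is $n^{-1/2}+\delta n^{-\beta/(2\beta+d)}$ without this bit and $n^{-1/2}$ with it.

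## 1 Introduction

The conditional average treatment effect (CATE) is often much simpler than the outcome itself. Horii and Chikahara (2024) exploit this by placing separate Gaussian process priors on the effect and on the baseline in a partially linear model. They prove posterior consistency for i.i.d. data and leave minimax rates as future work. Their method has two attractions: prior knowledge about the effect enters through its own kernel, and the propensity score never has to be estimated. For i.i.d. data both can be had at once. A propensity-free kernel method attains, up to logarithms, the oracle rate that would hold if the baseline were known (Kim, 2026).

However, the purpose of estimating a CATE is to make decisions, and a hospital that looks at its outcomes may change whom it treats. Bayesian inference appears to need no adjustment for this. The argument that removes the propensity score from the posterior removes a sequential assignment rule equally well. What remains is a symmetric function of the patient records.

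We show that this symmetry limits how far the method can be improved. After a single interim analysis, no symmetric function of the records can guarantee a better rate for the effect than for the baseline. Prior knowledge about the effect does not help, even the knowledge that it is constant.

Our key idea is to explain one set of records in two ways. The two explanations have different effects, and they disagree about which patients arrived before the interim analysis.

**Table 1.** Minimax rates for a constant effect and a baseline of Sobolev order $\beta>d/2$. The assignment rule is unknown, with probabilities in $[1/4,3/4]$.

| Assignment | Unordered records | Records marked early or late |
|---|---|---|
| i.i.d. | $n^{-1/2}$ | $n^{-1/2}$ |
| One interim analysis | $n^{-\beta/(2\beta+d)}$ | $n^{-1/2}$ |
| Fully sequential | $n^{-\beta/(2\beta+d)}$ | $n^{-1/2}$ |

**Our contributions**, for uniform features and Gaussian noise, are the following.

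- We prove a lower bound for all order-invariant procedures under Matérn and RBF baselines (Theorem 1). It uses an unknown two-stage rule that depends on the baseline, and it holds however small the departure $\delta$ from a fair coin is.
- We show that the Gaussian process posterior, with centered treatment and scaled priors, matches this bound in both $n$ and $\delta$, with no logarithmic loss (Theorem 2).
- We give a closed-form estimator that uses only an early or late label and attains the oracle rate under every sequential rule with $\delta\le1/4$ (Theorem 3). The loss in Theorem 1 is therefore due to discarding the order.

## 2 Preliminaries

### 2.1 Problem Setup

Patient $i=1,\dots,n$ has features $X_i\in[0,1]^d$, treatment $T_i\in\{-1,1\}$ and outcome $Y_i$. We call $(X_i,T_i,Y_i)$ a *record* and take $n$ even.

A *design* assigns $T_i=1$ if and only if $U_i\le e_i$. Here the $U_i$ are i.i.d. uniform on $[0,1]$, and $e_i$ is a measurable function of $X_i$, the earlier records and a random seed. The analyst sees neither the design nor the $e_i$.

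A design is *two-stage* if it uses $e_i=1/2$ up to an interim time determined by the seed, then selects one function $e(\cdot)$ and uses $e_i=e(X_i)$ from then on.

A procedure is *order-invariant* if it is a possibly randomized function of the multiset of records.

### 2.2 Partially Linear Model

Outcomes follow
$$Y_i=\theta_0(X_i)T_i+f_0(X_i)+\varepsilon_i ,$$
so the CATE is $2\theta_0$. Let $C_\theta,C_f$ be kernels with reproducing kernel Hilbert spaces (RKHSs) $H_\theta,H_f$ and norms $\|\cdot\|_\theta,\|\cdot\|_f$. We write $\|\cdot\|_2$ for the norm of $L_2([0,1]^d)$.

For a kernel with eigenvalues $\lambda_j$, a *size* is a sequence $k=k_n\ge1$ such that
$$\sum_j\frac{n\lambda_j}{n\lambda_j+k}=O(k).$$
The associated regression rate is $\sqrt{k/n}$. We use the following sizes, which are verified in Appendix A.

**Table 2.** Kernels and their sizes.

| Kernel | Size |
|---|---|
| Constant | $1$ |
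| Matérn in $d_0$ features, with Sobolev RKHS of order $s>d_0/2$ | $n^{d_0/(2s+d_0)}$ |
| RBF, $\exp(-\rho\lVert x-x'\rVert^2)$ with fixed $\rho>0$ | $(\log n/\log\log n)^d$ |

## 3 Posterior and Proposed Estimator

### 3.1 Priors

Let $k_\theta,k_f$ be sizes for $C_\theta,C_f$. We use independent priors
$$\theta\sim\mathcal{GP}(0,C_\theta/k_\theta),\qquad f\sim\mathcal{GP}(0,C_f/k_f).\tag{1}$$
Let $\Phi,\Psi$ be the Gram matrices of $C_\theta,C_f$, and let $\mathbf T=\mathrm{diag}(T_i)$. The posterior mean of $\theta$ is
$$\hat\theta=k_\theta^{-1}\sum_{i=1}^nT_iR_iC_\theta(X_i,\cdot),\qquad R=(I+k_\theta^{-1}\mathbf T\Phi\mathbf T+k_f^{-1}\Psi)^{-1}Y.$$

### 3.2 Order Invariance

Under any design, the likelihood is the product of a design factor and the symmetric factor $\exp\{-\frac12\sum_i(Y_i-\theta(X_i)T_i-f(X_i))^2\}$. Hence every prior on $(\theta,f)$ that is independent of the design gives an order-invariant posterior.

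The same is true if the prior is tuned by marginal likelihood, or if it uses a propensity score estimated from the unordered records, as in Bayesian causal forests (Hahn et al., 2020). The R Learner with random folds (Nie and Wager, 2021) is also order-invariant.

### 3.3 Using One Bit of the Order

Let $I_1$ and $I_2$ be the first and second halves of the patients. We take the effect equation from the early half and the baseline equation from the late half. With residuals $R_i=Y_i-\tilde\theta(X_i)T_i-\tilde f(X_i)$, define
$$\tilde\theta=k_\theta^{-1}\sum_{i\in I_1}T_iR_iC_\theta(X_i,\cdot),\qquad \tilde f=\sum_{i\in I_2}R_iC_f(X_i,\cdot).\tag{2}$$
Equivalently, $R=(I+k_\theta^{-1}\mathbf T\Phi\mathbf TE_1+\Psi E_2)^{-1}Y$, where $E_1,E_2$ are the diagonal indicator matrices of the two halves. We set $\tilde\theta=0$ if this matrix is singular.

The baseline is fitted on the late half because late noise cannot have influenced early treatments.

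## 4 Theoretical Analysis

Let $\mathcal M_\delta$ be the set of triples $(\theta_0,f_0,\text{design})$ satisfying the following assumptions.

- **(F) (Features and noise)** The $X_i$ are uniform on $[0,1]^d$ and the $\varepsilon_i$ are $\mathcal N(0,1)$. These variables, the $U_i$ and the seed are all independent.
- **(T) (True functions)** $\|\theta_0\|_\theta\le1$ and $\|f_0\|_f\le1$.
- **(O) (Overlap)** $|e_i-1/2|\le\delta$ for all $i$, where $\delta=\delta_n\le1/4$.

Each record then satisfies ignorability and overlap. We use two conditions on the kernels.

- **(L) (Lower bound)** $C_f$ is a Matérn kernel in all $d$ features or an RBF kernel, and $k_f$ is as in Table 2.
- **(K) (Upper bounds)** Both kernels are continuous. For some $\xi\in(0,1]$, each of the two spaces $H$ satisfies $\|p\|_\infty\le C\|p\|_2^{\xi}\|p\|_H^{1-\xi}$ for all $p\in H$.

All kernels in Table 2 satisfy (K). The notation $O_P$ is uniform over $\mathcal M_\delta$ and $\delta\in[0,1/4]$.

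**Theorem 1.** *Suppose that (L) holds, and fix $g\in H_\theta$ with $\|g\|_\infty\le1$. For every sequence $\delta\in(0,1/4]$ there is $\Delta\asymp\delta\sqrt{k_f/n}$, with constants depending only on $C_f$, such that the following holds. For all large $n$ there are two mixtures $\mathbb P^0,\mathbb P^1$ of laws in $\mathcal M_\delta$ for which:*

1. *all designs are two-stage;*
2. *$\theta_0=0$ under $\mathbb P^0$, and $\theta_0=\Delta g$ under $\mathbb P^1$;*
3. *the total variation distance between the two laws of the multiset of records tends to zero.*

*Proof.* Appendix B gives the full proof, of which this is a sketch. Let the two baselines differ by $F$, and let both trials use the second-stage propensity $1/2+a(x)$. To first order, the intensities of records $(x,t,y)$ differ by a multiple of $(1+ta)(F+\Delta gt)y$.

We build $F$ and $a$ from $k\asymp k_f$ bumps with reciprocal coefficients, so that the diagonal part of $aF$ cancels $\Delta g$. What remains is a sum of $k$ increments, each no larger than the sampling noise of the first stage. A random walk that preserves the Gaussian law lets the interim analysis choose the coefficients so that this noise absorbs each increment. The absorption moves records between the two stages, which leaves the multiset unchanged. ∎

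**Theorem 2.** *Under (K), the posterior for the priors (1) satisfies*
$$\|\hat\theta-\theta_0\|_2=O_P\Big(\sqrt{k_\theta/n}+\delta\sqrt{k_f/n}\Big),\qquad \mathbb E\big[\|\theta-\hat\theta\|_2^2\mid\text{records}\big]=O_P(k_\theta/n).$$

**Theorem 3.** *Under (K), the estimator (2) satisfies $\|\tilde\theta-\theta_0\|_2=O_P(\sqrt{k_\theta/n})$.*

Both are proved in Appendix C. Neither procedure uses $\delta$.

**Corollary 1.** *Suppose that (L) holds and that $C_\theta$ is a constant or Matérn kernel with $k_\theta$ as in Table 2. Consider minimax rates in probability for the $L_2$ error over $\mathcal M_\delta$.*

1. *Among order-invariant procedures the rate is $\sqrt{k_\theta/n}+\delta\sqrt{k_f/n}$. Among all procedures it is $\sqrt{k_\theta/n}$. Both statements also hold if only two-stage designs are allowed.*
2. *If $\delta^2k_f/k_\theta\to\infty$, every order-invariant confidence set of diameter $O_P(\sqrt{k_\theta/n})$ has worst-case coverage at most $1/2+o(1)$. This includes the central credible balls of (1) at any fixed level.*

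*Proof.* Apply Theorem 1 with $g=1$. No order-invariant test has error probabilities summing to less than $1-o(1)$. So every order-invariant estimator, including a draw from a posterior, errs by at least $\Delta/2$ with probability at least $1/2-o(1)$ under one of the mixtures.

With $f_0=0$ and a fair coin, the pairs $(X_i,T_iY_i)$ form an ordinary Gaussian regression sample for $\theta_0$. The classical lower bound $\sqrt{k_\theta/n}$ therefore applies (Stone, 1982). Theorems 2 and 3 give the matching upper bounds.

For the second claim, the set contains both $0$ and $\Delta$ with probability $o(1)$. Its coverages under $\mathbb P^0$ and $\mathbb P^1$ thus sum to at most $1+o(1)$. The credible balls have the stated diameter by Theorem 2 and Markov's inequality. ∎

For a constant effect and fixed $\delta$, the order-invariant exponent $\beta/(2\beta+d)$ approaches $1/4$ as $\beta\downarrow d/2$. Discarding the order can thus almost square the required sample size.

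The loss needs both feedback and an unknown design. If the records are i.i.d., applying (2) after a random shuffle is order-invariant and attains the oracle rate. If the design is known, the multiset is sufficient, so one can redraw the order from its conditional law and apply (2).

The coding of the treatment is inessential in Theorem 1. Coding it as $\{0,1\}$ replaces $f_0$ by $f_0-\theta_0$. Our construction has $\|f_0\|_f\le1/2$, so the new baseline stays in the unit ball for large $n$ whenever $g\in H_f$.

## 5 Related Work

### 5.1 Bayesian Approaches and i.i.d. Rates

Theorem 1 does not conflict with the consistency theorem of Horii and Chikahara (2024), which concerns i.i.d. records. It limits their propensity-free argument in the wider setting where that argument is still formally valid.

The closest i.i.d. result is that of Kim (2026), whose order-invariant estimator attains the oracle rate up to logarithms in RKHS models, even under weak overlap. Theorem 1 shows that no order-invariant estimator keeps such a guarantee after one interim analysis when $\delta^2k_f$ is polynomially larger than $k_\theta$.

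Ritov et al. (2014) exhibit failures of Bayesian procedures in the partially linear model and under stopping rules. Our bound uses a fixed sample size and also covers non-Bayesian procedures.

Pairing bumps in the propensity score with bumps in the baseline comes from Robins et al. (2009) and Kennedy et al. (2024). Their i.i.d. constructions give nothing beyond the oracle rate when $\beta>d/2$.

### 5.2 Non-Bayesian Approaches with Sequential Data

Feedback is known to bias least squares when there are many nuisance parameters (Nickell, 1981; Mikusheva and Sølvsten, 2023). Those results concern particular estimators. The idea behind (2), removing a nuisance with later observations while using earlier ones as instruments, is that of Anderson and Hsiao (1981) and Arellano and Bover (1995).

The closest lower bounds are those of Khamaru et al. (2021) and Lattimore (2023). They show that a single linear functional can cost a dimension factor when the experimenter chooses the regressors. Lin, Ying et al. (2023) give a corresponding upper bound for least squares and apply it to treatment assignment. Here the experimenter only tilts a coin, and Theorem 3 rules out such a lower bound for all estimators. Theorem 1 shows that the dimension factor returns for order-invariant ones.

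Self-normalized bounds for kernel regression (Chowdhury and Gopalan, 2017) control the whole regression function under sequential designs, but do not give the dependence on $\delta$ in Theorem 2. With known assignment probabilities, weighting methods apply (Hadad et al., 2021; Lin, Khamaru and Wainwright, 2023).

Lemma 2 below extends the one-dimensional Gaussian fixed point walk of Liu, Sah and Sawhney (2022), whose alternating sums we reuse.

## 6 Conclusion

For Matérn and RBF baselines, the scaled Gaussian process posterior is rate-optimal for constant and Sobolev effects among methods that ignore the order of arrival. Under an unknown sequential rule, a better worst-case rate requires information about that order, and one bit per patient is enough.

The results are asymptotic and worst-case. Our designs depend on the baseline, and we do not claim that standard bandit algorithms behave like them. The upper bounds assume known kernels. Baselines of smoothness $\beta\le d/2$ remain open.

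## Appendix A. Kernels

**Sizes and (K).** The constant kernel is immediate. For a Matérn kernel, $\lambda_j\asymp j^{-2s/d_0}$ gives the size, and (K) is the Gagliardo–Nirenberg inequality.

The RBF space embeds continuously in every Sobolev space, so it also satisfies (K). Its kernel has the expansion
$$e^{-\rho\|x\|^2}e^{-\rho\|x'\|^2}\sum_{\alpha\in\mathbb N^d}\frac{(2\rho)^{|\alpha|}}{\alpha!}x^\alpha x'^\alpha.\tag{3}$$
For $D=\lceil2\log n/\log\log n\rceil$ and large $n$, the terms with $|\alpha|>D$ have trace at most $\sum_{i>D}(2\rho d)^i/i!\le1/n$. The other terms have rank at most $(D+1)^d$. This gives the size.

**Lemma 1.** *Under (L), there is a constant $L\ge1$ such that for large $n$ there are $k\asymp k_f$ nonnegative functions $\phi_j\in H_f$ with*
$$\sum_j\phi_j\le L,\qquad\sum_j\phi_j^2\ge\frac1L,\qquad\int\phi_j\le\frac Lk,\qquad\Big\|\sum_jc_j\phi_j\Big\|_f^2\le\frac{Ln}{k^2}\sum_jc_j^2\quad(c\in\mathbb R^k).$$

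*Proof.* We take $k=D^d$ for a suitable $D$.

For a Matérn kernel of Sobolev order $\beta$, let $D=\lfloor n^{1/(2\beta+d)}\rfloor$ and $\phi_j(x)=\phi(D(x-x_j))$. Here the $x_j$ are the centers of the $D^d$ subcubes, and $\phi\ge0$ is a smooth compactly supported function equal to one on $[-1/2,1/2]^d$. The supports have bounded overlap, which gives the first three properties. It also bounds the squared Sobolev norm of order $s$ by $CD^{2s-d}\sum c_j^2$, first for integers $s$ and then for $s=\beta$ by interpolation. Finally, $D^{2\beta-d}\le n/k^2$.

For the RBF kernel, let $D=\lfloor\log n/(2d\log\log n)\rfloor$, and let $\mathcal F(s)=\{\sin(Ds/2)/(D\sin(s/2))\}^2$ be the Fejér kernel. Define polynomials of degree less than $D$ by
$$p_i(\cos s)=\mathcal F(s-2\pi i/D)+\mathcal F(s+2\pi i/D),\qquad i=1,\dots,D.$$
On $[-1,1]$ they satisfy $p_i\ge0$, $\sum_ip_i=2$, $\max_ip_i\ge4/\pi^2$ and $\int p_i\le2\pi/D$. Expanding in Chebyshev polynomials bounds their coefficients by $C^D$.

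Take the $D^d$ functions $e^{-\rho\|x\|^2}\prod_lp_{i_l}(x_l)$. The first three properties follow. By (3), each function has squared norm at most $(CD)^{dD}\le n^{1/2+o(1)}$. Since $k$ is polylogarithmic, Cauchy–Schwarz gives the last property. ∎

## Appendix B. Proof of Theorem 1

### B.1 A Walk That Preserves the Gaussian Law

Let $\Omega=\{\pm(1,0),\pm(0,1),\pm(3,-1)\}$ and $r=(3+\sqrt5)/2$. Put $\mathbf r=(1,r)$, $\mathbf r'=(1,1/r)$ and $u_\omega=\omega\cdot\mathbf r$.

Since $r+1/r=3$, we have $(\omega\cdot\mathbf r)(\omega\cdot\mathbf r')=1$ on $\Omega$. Thus both $u_\omega$ and $1/u_\omega=\omega\cdot\mathbf r'$ are linear in $\omega$. Both are at most $3$ in absolute value.

**Lemma 2.** *There are $\tau>0$ and functions $q_\omega:\mathbb R^2\to[0,1]$, $\omega\in\Omega$, with bounded first and second derivatives, such that*
$$\sum_\omega q_\omega=1,\qquad e^{-|z|^2/2\tau^2}q_\omega(z)=e^{-|z+\omega|^2/2\tau^2}q_{-\omega}(z+\omega).$$

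*Proof.* For $z\in[-1/2,1/2)$ and $l\in\mathbb Z$, let $p_l=e^{-(z+l)^2/2\tau_0^2}$. For $l\ge0$, give the edge $\{l,l+1\}$ the weight $W=p_{l+1}-p_{l+2}+\cdots$, and treat the negative half-line symmetrically. These weights are nonnegative. They sum to $p_l$ at every vertex $l\ne0$, and to $p_0-h$ at the origin, where $|h|\le p_0$.

The quantity $2W-p_{l+1}$ is a sum of second differences of $(p_l)$, so it is $O(1/\tau_0)$. Hence, as $\tau_0\to\infty$, each fixed edge weight tends to $1/2$ and $h\to0$, uniformly in $z$.

Now let $z\in[-1/2,1/2)^2$, and let superscripts denote coordinates. Give a horizontal edge of $\mathbb Z^2$ at height $l_2$ the weight $\frac12W^1(p^2_{l_2}+h^21\{l_2=0\})$, and treat vertical edges symmetrically. The weights at vertex $l$ sum to
$$p^1_{l_1}p^2_{l_2}-h^1h^21\{l=0\}.$$

To remove the defect, take a cycle from the origin with three steps $(1,0)$, one step $(0,-1)$ and one step $(-3,1)$. Add $s,-s,s,-s,s$ to its successive edges, where $s=h^1h^2/2$. Order the steps so that the long edge receives $|s|$. The four short edges had weight $1/4+o(1)$, so all weights stay nonnegative for large $\tau_0$. Every vertex sum now equals $p^1_{l_1}p^2_{l_2}$.

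Draw $Z_0\sim\mathcal N(0,\tau_0^2I)$ and write $Z_0=z+l$. Choose $\omega$ with probability proportional to the weight of the edge $\{l,l+\omega\}$. Then $(Z_0,Z_0+\omega)$ is exchangeable.

Let $Z$ be $Z_0$ plus an independent $\mathcal N(0,\tau_0^2I)$ vector. Set $\tau^2=2\tau_0^2$ and $q_\omega(z)=P(\omega\mid Z=z)$. Each $q_\omega$ is a Gaussian smoothing of a bounded function, so its derivatives are bounded. The stated identity expresses the exchangeability of $(Z,Z+\omega)$. ∎

### B.2 Decomposing the Difference between the Trials

Take $k,L,\phi_j$ from Lemma 1 and a small constant $c\in(0,1]$, to be fixed below. Set
$$\ell=\log n,\quad\bar n=\frac n2-\sqrt n\,\ell,\quad b=c\sqrt{\frac kn},\quad\bar a=\frac{\delta}{3L^2},\quad\Delta=\bar ab,\quad\eta=b\ell^2.$$
Under (L) we have $k\to\infty$ and $k\le n^{1/2-\epsilon}$ for some $\epsilon>0$. In particular, $k\eta^2\to0$.

Let $\nu$ be the law of a record $(x,t,y)$ with $x$ and $t$ uniform and $y$ standard normal, all independent. Integrals below are with respect to $\nu$. Write $\mathrm{Poi}(\lambda)$ for the Poisson process with mean measure $\bar n\lambda\,d\nu$, and use $+$ for the union of point processes. Let $\psi$ be $y$ clipped to $[-\ell,\ell]$.

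Define
$$w_j=\frac{\phi_j}{\sum_l\phi_l},\qquad\tilde\phi_j=\frac{g\phi_j}{\sum_l\phi_l^2}.$$
Then $\sum_jw_j=1$, $\int w_j=O(1/k)$, $\phi_j+|\tilde\phi_j|=O(w_j)$ and $\sum_j\phi_j\tilde\phi_j=g$.

For a sequence $\omega_1,\dots,\omega_k\in\Omega$, put
$$F_j=b\sum_{l\le j}u_{\omega_l}\phi_l,\qquad a_j=-\bar a\sum_{l\le j}\frac{\tilde\phi_l}{u_{\omega_l}},\qquad F=F_k,\quad a=a_k.$$
We have $|a_j|\le\delta$ and $|F_j|\le3Lb$.

Define an $\mathbb R^2$-valued function $G_j$, equal to zero where $w_j=0$, by
$$w_jG_j=2\psi\big\{b\phi_j(1+ta_{j-1})\,\mathbf r-\bar a\tilde\phi_j(\Delta g+tF_{j-1})\,\mathbf r'\big\}.$$
It depends only on $\omega_1,\dots,\omega_{j-1}$. It satisfies $|G_j|\le Cb|\psi|$, with $C$ independent of $c$ and $\delta$.

The key identity is
$$\sum_jw_j\,\omega_j\cdot G_j=2(1+ta)(F+\Delta gt)\psi.\tag{4}$$
To check it, expand $(1+ta)(F+\Delta gt)=F+\Delta ga+t(\Delta g+aF)$. The diagonal terms of the double sum $aF$ add up to $-\bar abg=-\Delta g$. Assigning each off-diagonal term to its larger index gives (4).

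### B.3 One Step of the Coupling

Fix $j$ and $\omega_1,\dots,\omega_{j-1}$, and drop the index $j$. All bounds in this subsection are uniform in these choices. The index $\sigma\in\{0,1\}$ labels the two trials.

Define
$$\lambda^\sigma(\mu)=w+(b\mu\phi+\sigma\Delta gtw)\psi.$$
Let $B=4\tau$. Let $R^\sigma$ be the law of $(\mu,P)$ when $\mu\sim\mathcal N(0,B^2)$ is conditioned on $|\mu|\le\ell$ and then $P\sim\mathrm{Poi}(\lambda^\sigma(\mu))$. This is the share of the first stage that belongs to bump $j$.

For $\omega\in\Omega$, let $\alpha^1_\omega$ and $\alpha^0_\omega$ be the positive and negative parts of a single function:
$$\alpha^1_\omega-\alpha^0_\omega=w\,\omega\cdot G-(bu_\omega\phi+\Delta gtw)\psi.\tag{5}$$

The matrix $J=\bar n\int GG^\top w$ has norm at most $Cc^2$, and $|\mathbf r|^2<8$. For small $c$, the matrix
$$\Gamma=\tau^{-2}I-J-\mathbf r\mathbf r^\top/B^2$$
is therefore positive definite.

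Given $\omega$, $\mu\in[-\ell,\ell]$ and $\zeta\in\mathbb R^2$, set
$$\mu^\sigma=\mu+\sigma u_\omega,\qquad\zeta^\sigma=\zeta+\sigma\Gamma\omega,\qquad\kappa^\sigma=\lambda^\sigma(\mu^\sigma)-\alpha^{1-\sigma}_\omega.$$
By (5), $\kappa^1-\kappa^0=w\,\omega\cdot G$. Moreover, $\alpha^\sigma_\omega=O(\eta)w$, and both $\lambda^\sigma(\mu^\sigma)$ and $\kappa^\sigma$ equal $(1+O(\eta))w$. In particular they are valid intensities for large $n$.

For a point configuration $K$, define
$$Z(\mu,\zeta,K;\lambda)=\tau^2\Big\{\frac{\mu\mathbf r}{B^2}+\zeta-\sum_{z\in K}G(z)+\bar n\int G\lambda\Big\},\qquad Z^\sigma=Z(\mu^\sigma,\zeta^\sigma,K;\kappa^\sigma).$$
The choice of $\Gamma$ gives $Z^1=Z^0+\omega$.

Let $\varphi_B,\varphi_\Gamma$ be the densities of $\mathcal N(0,B^2)$ and $\mathcal N(0,\Gamma)$. Define two finite measures on $(\omega,\mu,\zeta,K)$ by
$$M^\sigma=1\{|\mu|\le\ell\}\;q_{(-1)^\sigma\omega}(Z^\sigma)\;\varphi_B(\mu^\sigma)\varphi_\Gamma(\zeta^\sigma)\,d\mu\,d\zeta\;\mathrm{Poi}(\kappa^\sigma)(dK).$$
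Let $Q$ be $M^0$ normalized to mass one. Write $d_H$ for the $L_2$ distance between square roots of densities.

**Lemma 3.** *Draw $(\omega,\mu,\zeta,K)\sim Q$ and then, independently given these, $A^0\sim\mathrm{Poi}(\alpha^0_\omega)$ and $A^1\sim\mathrm{Poi}(\alpha^1_\omega)$. For each $\sigma$, the law of $(\mu^\sigma,K+A^{1-\sigma})$ is within $O(\eta)$ of $R^\sigma$ in $d_H$.*

*Proof.* **Step 1: $d_H(M^0,M^1)=O(\eta)$.** Put $h=\omega\cdot G$, so that $|h|=O(\eta)$ and $\bar n\int h^2w=O(1)$.

By Lemma 2, the ratio of the $q$ factors is $\exp\{\tau^{-2}(\omega\cdot Z^0+|\omega|^2/2)\}$. In the log density ratio, all terms involving $\mu\mathbf r/B^2$, $\zeta$, $u_\omega^2$ and $\Gamma$ cancel against the Gaussian factors. This leaves
$$\mathcal L:=\log\frac{dM^1}{dM^0}=\sum_{z\in K}\chi(z)+\bar n\int\Big(h\kappa^0-hw+\frac{h^2w}2\Big),\qquad\chi=\log\Big(1+\frac{hw}{\kappa^0}\Big)-h.$$
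Since $|\chi|\le C\eta|h|$, the variance of $\mathcal L$ is $O(\eta^2)$ under both $\mathrm{Poi}(\kappa^0)$ and $\mathrm{Poi}(\kappa^1)$. Its mean under the first is
$$\bar n\int\Big\{\kappa^0\log\Big(1+\frac{hw}{\kappa^0}\Big)-hw+\frac{h^2w}2\Big\}=O(\eta)\,\bar n\int h^2w=O(\eta).$$
Its mean under the second differs from this by $\bar n\int\chi hw=O(\eta)$.

The claim now follows from $q_\omega\le1$ and the inequality $(\sqrt x-\sqrt y)^2\le\frac14(x+y)\log^2(x/y)$.

**Step 2: the image of $M^\sigma$ is within $O(\eta)$ of $R^\sigma$.** Add the process $A=A^{1-\sigma}$ to $M^\sigma$, and write $P=K+A$, $\lambda=\lambda^\sigma(\mu^\sigma)$ and $\alpha=\alpha^{1-\sigma}_\omega$. The independent Poisson pair $(K,A)$ can be generated by drawing $P\sim\mathrm{Poi}(\lambda)$ and putting each of its points in $A$ with probability $\alpha/\lambda$. Also,
$$Z^\sigma=Z_*+V_\omega,\qquad Z_*=Z(\mu^\sigma,\zeta^\sigma,P;\lambda),\qquad V_\omega=\tau^2\Big(\sum_{z\in A}G(z)-\bar n\int G\alpha\Big).$$

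Use $(\mu^\sigma,\zeta^\sigma,P)$ as coordinates. In these coordinates neither $Z_*$ nor the reference measure $\varphi_B\varphi_\Gamma\,\mathrm{Poi}(\lambda)$ depends on $\omega$. On $\{|\mu^\sigma|\le\ell-3\}$, the image of $M^\sigma$ has density
$$\sum_\omega\mathbb E\big[q_{(-1)^\sigma\omega}(Z_*+V_\omega)\mid\mu^\sigma,\zeta^\sigma,P\big]$$
with respect to the reference measure. We have $\sum_\omega q_\omega(Z_*)=1$. By Taylor's theorem, this density therefore differs from one by at most
$$C\sum_\omega\big\{|\mathbb E[V_\omega\mid P]|+\operatorname{tr}\operatorname{Var}(V_\omega\mid P)\big\}.$$

The first term in braces has second moment $\tau^4\bar n\int|G|^2\alpha^2/\lambda=O(\eta^2)$. The second is at most $C\eta\sum_{z\in P}|G(z)|^2$, and this sum has bounded second moment. The region $|\mu^\sigma|>\ell-3$ has mass $o(1/n)=O(\eta^2)$ under all the measures involved. Using $(\sqrt x-1)^2\le(x-1)^2$ and dropping $\zeta^\sigma$ proves the claim.

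**Step 3.** By Step 2, $M^0$ has mass $1+O(\eta)$. By Step 1, $Q$ is then within $O(\eta)$ of both $M^0$ and $M^1$. Markov kernels do not increase $d_H$, so Step 2 completes the proof. ∎

### B.4 One Multiset with Two Histories

Run Lemma 3 for $j=1,\dots,k$, each step depending on the past only through $\omega_1,\dots,\omega_{j-1}$. Put
$$m^\sigma=\sigma\Delta gt+b\sum_j\mu_j^\sigma\phi_j,\qquad\lambda^\sigma_{\mathrm{II}}=(1+2ta)(1+m^\sigma\psi).$$
Since $m^1-m^0=F+\Delta gt$, equations (4) and (5) give
$$\sum_j(\alpha_j^1-\alpha_j^0)=(1+2ta)(F+\Delta gt)\psi=\lambda^1_{\mathrm{II}}-\lambda^0_{\mathrm{II}}.$$
Hence $\lambda^\sigma_{\mathrm{II}}-\sum_j\alpha^\sigma_j$ does not depend on $\sigma$. It is at least $1/2-O(\eta)$, so it is positive for large $n$. Draw a conditionally independent Poisson process $S$ with this intensity, and define
$$P^\sigma_{\mathrm I}=\sum_j(K_j+A_j^{1-\sigma}),\qquad P^\sigma_{\mathrm{II}}=S+\sum_jA_j^\sigma.$$

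This coupling has three properties.

**(a)** $P^0_{\mathrm I}+P^0_{\mathrm{II}}=P^1_{\mathrm I}+P^1_{\mathrm{II}}$.

**(b)** Given $(\mu_j^\sigma)_j$, $(\omega_j)_j$ and $P^\sigma_{\mathrm I}$, the process $P^\sigma_{\mathrm{II}}$ has law $\mathrm{Poi}(\lambda^\sigma_{\mathrm{II}})$.

**(c)** Up to $o(1)$ in total variation, $((\mu_j^\sigma)_j,P^\sigma_{\mathrm I})$ has the following law. The $\mu^\sigma_j$ are i.i.d. $\mathcal N(0,B^2)$ conditioned on $[-\ell,\ell]$, and given them $P^\sigma_{\mathrm I}\sim\mathrm{Poi}(1+m^\sigma\psi)$.

Properties (a) and (b) hold by construction. For (c), Lemma 3 shows that the conditional law of $(\mu_j^\sigma,K_j+A_j^{1-\sigma})$ given the whole past has Hellinger affinity at least $1-C\eta^2$ with $R_j^\sigma$. Affinity is concave, so the same holds given only the earlier pairs. The joint affinity with $\bigotimes_jR_j^\sigma$ is thus at least $(1-C\eta^2)^k\to1$. Finally, $\sum_j\lambda_j^\sigma(\mu_j^\sigma)=1+m^\sigma\psi$.

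### B.5 The Two Trials

Let $\Pi^\sigma$ be the conditional law of $(\omega_j)_j$ given $((\mu^\sigma_j)_j,P^\sigma_{\mathrm I})$ in the coupling. Trial $\sigma$ is defined as follows.

1. Draw the $\mu_j^\sigma$ i.i.d. from the truncated normal law in (c). Set $\theta_0=\sigma\Delta g$ and $f_0=b\sum_j\mu^\sigma_j\phi_j$.
2. Draw $N_1\sim\mathrm{Poisson}(\bar n)$, and treat the first $\min(N_1,n)$ patients by a fair coin.
3. Draw $(\omega_j)_j$ from $\Pi^\sigma$, evaluated at $(\mu^\sigma_j)_j$ and the records so far. Treat all remaining patients with propensity $1/2+a(x)$.

For each value of $(\mu_j^\sigma)_j$, this is a two-stage design satisfying (O).

We compare it with a linearized trial. Draw an independent $N_2\sim\mathrm{Poisson}(\bar n)$. With probability tending to one, $0\le n-N_1-N_2\le3\sqrt n\,\ell$, and we work on this event. Give the first $N_1+N_2$ outcomes the density $1+m^\sigma\psi$ relative to $\mathcal N(0,1)$, and make the remaining outcomes standard normal. The assignment rules are unchanged.

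We have $|m^\sigma|\le Cb\ell$, and the true density relative to $\mathcal N(0,1)$ is $e^{m^\sigma y-(m^\sigma)^2/2}$. The squared Hellinger error is therefore $O(b^4\ell^4)$ for each linearized outcome and $O(b^2\ell^2)$ for each remaining one. These bounds hold conditionally on the past, so the total is
$$O(nb^4\ell^4+\sqrt n\,b^2\ell^3)=O(k^2\ell^4/n+k\ell^3/\sqrt n)=o(1).$$

In the linearized trial, the first stage has the law in (c) and the sequence $(\omega_j)_j$ follows $\Pi^\sigma$. The next $N_2$ records have the law in (b), because both intensities integrate to one. So, up to $o(1)$ in total variation, its multiset of records is $P^\sigma_{\mathrm I}+P^\sigma_{\mathrm{II}}$ filled up to $n$ points by i.i.d. draws from $(1+2ta)\nu$. By (a), this law does not depend on $\sigma$.

It remains to check (T). By Lemma 1, $\|f_0\|_f^2\le Lc^2k^{-1}\sum_j(\mu_j^\sigma)^2$. For small $c$, this is at most $1/4$ with probability tending to one. Conditioning on that event changes each law by $o(1)$ and defines $\mathbb P^\sigma$. Also $\|\Delta g\|_\theta\to0$. This proves Theorem 1. ∎

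## Appendix C. Proofs of Theorems 2 and 3

Put $N=n/2$. For $p$ in either RKHS $H$ and $k\ge1$, let
$$[p]_k^2=N\|p\|_2^2+k\|p\|_H^2.$$
Below, $u$ ranges over $H_\theta$ and $h$ over $H_f$. Inside sums over $i$, functions are evaluated at $X_i$.

### C.1 Sampling Inequalities

**Lemma 4.** *There is an event $\mathcal E$, determined by the $X_i$ and $U_i$, whose probability tends to one uniformly and on which the following holds. For both halves $I$, all $u,h$, and $p\in\{u,h\}$,*
$$\Big|\sum_Ip^2-N\|p\|_2^2\Big|\le\frac1{30}[p]_1^2,\qquad\Big|\sum_IT_iuh\Big|\le\frac35[u]_1[h]_1.$$

*Proof.* We use Lemma 1 of Oliveira (2010). Let $V_1,\dots,V_N$ be i.i.d. vectors with $|V_i|\le M$ and $\|\mathbb EV_1V_1^\top\|\le1$. Then, for $s\le1$, the average of the $V_iV_i^\top$ deviates from its mean by $s$ or more in operator norm with probability at most $(2N)^2e^{-Ns^2/(24M^2)}$. The bound is dimension-free, so it extends to separable Hilbert spaces by projection.

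Give $H_\theta\times H_f$ the squared norm $[u]_1^2+[h]_1^2$. By (K), the representer of $(u,h)\mapsto u(x)+h(x)$ has squared norm $O(N^{-\xi})$, uniformly in $x$. Apply the inequality to these representers multiplied by $\sqrt{N/2}\,1\{U_i\in S\}$, where $S$ is one of $[0,1]$, $[0,1/4]$, $(1/4,3/4]$ and $(3/4,1]$. With probability tending to one,
$$\Big|\sum_{i\in I,\,U_i\in S}(u+h)^2-|S|N\|u+h\|_2^2\Big|\le\frac1{30}\big([u]_1^2+[h]_1^2\big)$$
for all $u,h$. The first claim follows.

By (O), $T_i=1$ when $U_i\le1/4$, and $T_i=-1$ when $U_i>3/4$. Therefore
$$\Big|\sum_IT_i(u\pm h)^2\Big|\le\frac N2\|u\pm h\|_2^2+\frac1{10}\big([u]_1^2+[h]_1^2\big).$$
Polarization gives $|\sum_IT_iuh|\le\frac3{10}([u]_1^2+[h]_1^2)$. Rescaling $u$ and $h$ gives the second claim. ∎

Write $[u]=[u]_{k_\theta}$. Let $(u_r)$ be an orthonormal basis for this norm, and put $\Lambda_\theta=\sum_ru_r^2$. Define $(h_l)$ and $\Lambda_f$ in the same way from $[h]_{k_f}$. The definition of a size and the reproducing property give
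$$n\int\Lambda_\theta=O(k_\theta),\qquad n\int\Lambda_f=O(k_f),\qquad\Lambda_f(x)\le C_f(x,x)/k_f.\tag{6}$$

The functional $u\mapsto\sum_iT_i\varepsilon_iu$ has squared dual norm $\sum_r(\sum_iT_i\varepsilon_iu_r)^2$. By orthogonality of martingale differences, its mean is $O(k_\theta)$, whether $i$ runs over all patients or over one half. Also, $k_\theta|\langle\theta_0,u\rangle_\theta|\le\sqrt{k_\theta}\,[u]$. The analogous bounds hold for $h$, with $k_f$ in place of $k_\theta$.

### C.2 Proof of Theorem 2

The posterior precision is the quadratic form
$$\mathcal A(u,h)=\sum_{i=1}^n(uT_i+h)^2+k_\theta\|u\|_\theta^2+k_f\|h\|_f^2.$$
Dropping the second half and using Lemma 4 gives $\mathcal A(u,h)\ge\frac13([u]^2+[h]_{k_f}^2)$ on $\mathcal E$. The posterior variance of $\theta(x)$ is $\sup\{u(x)^2:\mathcal A(u,h)\le1\}$, which is at most $3\Lambda_\theta(x)$. With (6), this proves the second assertion.

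Now let $(u,h)$ be the error of the posterior mean of $(\theta,f)$. For all $(u',h')$, the normal equations read
$$\sum_i(uT_i+h)(u'T_i+h')+k_\theta\langle u,u'\rangle_\theta+k_f\langle h,h'\rangle_f=\sum_i\varepsilon_i(u'T_i+h')-k_\theta\langle\theta_0,u'\rangle_\theta-k_f\langle f_0,h'\rangle_f.$$
Taking $(u',h')=(u,h)$ gives $[u]+[h]_{k_f}=O_P(\sqrt{k_\theta}+\sqrt{k_f})$. This suffices if $k_\theta\ge k_f$.

Otherwise $[h]_{k_f}=O_P(\sqrt{k_f})$, and taking $(u',h')=(u,0)$ gives
$$\frac{29}{30}[u]^2\le O_P(\sqrt{k_\theta})[u]+\Big|\sum_iT_iuh\Big|.$$
Let $\bar T_i=2e_i-1$, so that $|\bar T_i|\le2\delta$. By Lemma 4 and Cauchy–Schwarz,
$$\Big|\sum_iT_iuh\Big|\le(5\delta+\Xi)\,[u]\,[h]_{k_f},\qquad\Xi^2=\sum_{r,l}\Big(\sum_i(T_i-\bar T_i)u_rh_l\Big)^2.$$
The inner sums are martingales, so (6) gives $\mathbb E\Xi^2\le n\int\Lambda_\theta\Lambda_f=O(k_\theta/k_f)$. Hence $[u]=O_P(\sqrt{k_\theta}+\delta\sqrt{k_f})$. Since $\|u\|_2\le[u]/\sqrt N$, the theorem follows. ∎

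### C.3 Proof of Theorem 3

The equations (2) have the bilinear form
$$\mathcal B(u,h;u',h')=\sum_{I_1}T_iu'(uT_i+h)+k_\theta\langle u,u'\rangle_\theta+\sum_{I_2}h'(uT_i+h)+\langle h,h'\rangle_f.$$
By Lemma 4, $\mathcal B(u,h;u,h)\ge\frac13([u]^2+[h]_1^2)$ on $\mathcal E$. In particular, (2) has a unique solution there.

Let $\langle h,h'\rangle_*=\sum_{I_2}hh'+\langle h,h'\rangle_f$. Define $h_\varepsilon\in H_f$ by $\langle h_\varepsilon,h'\rangle_*=\sum_{I_2}\varepsilon_ih'$ for all $h'$. Then $u=\tilde\theta-\theta_0$ and $h=\tilde f-f_0-h_\varepsilon$ satisfy
$$\mathcal B(u,h;u',h')=\sum_{I_1}T_i\varepsilon_iu'-\sum_{I_1}T_ih_\varepsilon u'-k_\theta\langle\theta_0,u'\rangle_\theta-\langle f_0,h'\rangle_f.\tag{7}$$
The first and third terms have dual norm $O_P(\sqrt{k_\theta})$ by Section C.1, and the last has dual norm at most one.

For the second term, condition on the seed, all $X_i$, all $U_i$ and the early noises. This fixes $\mathcal E$ and the early treatments, while the late noises remain i.i.d. standard normal. Define $p_r\in H_f$ by $\langle p_r,h'\rangle_*=\sum_{I_1}T_iu_rh'$ for all $h'$. Then
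$$\sum_{I_1}T_ih_\varepsilon u_r=\langle p_r,h_\varepsilon\rangle_*=\sum_{I_2}\varepsilon_ip_r,$$
which has conditional mean zero and conditional variance at most $\|p_r\|_*^2$.

On $\mathcal E$, Lemma 4 gives $\sum_{I_1}p_r^2\le2\|p_r\|_*^2$. Applying Cauchy–Schwarz to $\|p_r\|_*^2=\sum_{I_1}T_iu_rp_r$ yields $\|p_r\|_*^2\le2\sum_{I_1}u_r^2$. Summing over $r$ and using (6), the second term of (7) also has dual norm $O_P(\sqrt{k_\theta})$.

Taking $(u',h')=(u,h)$ in (7) now gives $[u]=O_P(\sqrt{k_\theta})$, which proves the theorem. ∎
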